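# A short proof of ε-equilibrium certificates for stochastic games with limited data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic Nash games, Data-driven methods, Sample average approximation, Concentration inequalities

**Abstract.** We consider strongly monotone stochastic games whose uncertainty is known only through $s$ samples. We give a short, self-contained proof of the main theorem of Fabiani and Franci (2026a): with confidence $1-\delta$, a data-driven extragradient method returns an $\varepsilon$-equilibrium, for a computable $\varepsilon$. The proof estimates the sampling error at one deterministic point, the true equilibrium, and needs neither algorithmic stability nor any analysis of the iterates. The certificate is distribution-free and dimension-free, and its statistical term has order $\sqrt{\ln(2/\delta)/s}$. It also dispenses with the original step-size condition, which we show cannot be met, and corrects the original expression for $\varepsilon$.

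## 1. Introduction

A stochastic generalized Nash equilibrium problem (SGNEP) describes selfish agents who minimize expected costs under shared constraints. Standard methods for computing an equilibrium (SGNE) draw fresh samples at each iteration, so their convergence rests on an unlimited supply of data (Iusem et al., 2017). With one finite dataset, the natural goal is instead to certify the accuracy of the computed point.

The obstacle is that this point depends on the data, so a concentration inequality for independent summands does not apply to the sample average evaluated there. The usual remedy is algorithmic stability (Bousquet & Elisseeff, 2002), which tracks how the output moves when one sample is replaced. Fabiani and Franci (2026a, 2026b) follow this route for the extragradient (EG) and forward-backward (FB) methods. Their EG argument combines a contraction estimate, a growth recursion for two trajectories, a surrogate loss and a generalization theorem. Martin et al. (2026) observe that certificates built on surrogate losses need not vanish as the dataset grows. They obtain vanishing ones for Davis–Yin (DY) splitting, from a replace-one estimate and a Doob martingale.

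We show that, under the assumptions of Fabiani and Franci (2026a), the dependence of the output on the data need not be studied. The empirical game mapping is strongly monotone, so any two points at which it is small are close to each other. Its value at the output can be computed, while its value at the true equilibrium is an average of independent zero-mean vectors.

Measuring the sampling error at the true solution is an established idea in sample average approximation. The closest argument we know is that of Milz (2023, Lemma 6 and Th. 3), for exact empirical minimizers of strongly convex programs. We combine it with the classical residual bound for strongly monotone mappings (Facchinei & Pang, 2003). Our contribution is to show that these two ingredients replace the entire stability analysis and give a stronger conclusion. Table 1 compares the arguments.

**Table 1.** Ingredients of available finite-sample arguments.

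| | Fabiani & Franci (2026a, 2026b) | Martin et al. (2026) | Milz (2023) | This paper |
|---|---|---|---|---|
| Point certified | EG or FB output | DY output | Empirical minimizer | All points at once |
| Replace-one recursion | Yes | Yes | No | No |
| Concentration applied to | Generalization gap | Doob martingale | One iid average | One iid average |

### 1.1. A concentration result

Our only probabilistic tool is the vector form of Hoeffding's inequality (Pinelis, 1994, Th. 3.5). For completeness we include an elementary proof, which uses the hyperbolic cosine, as Pinelis does, and the chord argument of Hoeffding (1963).

**Lemma 1.** *Let $Z_1,\dots,Z_s$ be independent zero-mean random vectors in $\mathbb R^n$ with $\|Z_r\|\le M$, where $M>0$. Then, for all $\eta>0$,*

$$\Pr\Big\{\Big\|\frac1s\sum_{r=1}^s Z_r\Big\|>\eta\Big\}\le 2e^{-s\eta^2/(2M^2)}.$$

**Proof.** Fix $v\in\mathbb R^n$ and a zero-mean $Z$ with $\|Z\|\le a$. The variable $W:=\|v\|^2+2\langle v,Z\rangle+a^2$ is at least $\|v+Z\|^2$. It lies in the interval with endpoints $(\|v\|\pm a)^2$, and its mean is the midpoint. The function $\cosh\sqrt t=\sum_{j\ge0}t^j/(2j)!$ is increasing and convex for $t\ge0$. Bounding it by its chord on that interval gives

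$$\mathbb E\cosh\|v+Z\|\le\tfrac12\big(\cosh(\|v\|-a)+\cosh(\|v\|+a)\big)=\cosh\|v\|\,\cosh a .$$

For $\lambda>0$ and each $r$, apply this conditionally on $Z_1,\dots,Z_{r-1}$, with $v=\lambda\sum_{j<r}Z_j$, $Z=\lambda Z_r$ and $a=\lambda M$. We obtain

$$\mathbb E\cosh\Big(\lambda\Big\|\sum_{r=1}^sZ_r\Big\|\Big)\le\cosh(\lambda M)^s\le e^{s\lambda^2M^2/2}.$$

By Markov's inequality and $\cosh t\ge e^t/2$, the probability in the statement is at most $2e^{s\lambda^2M^2/2-\lambda s\eta}$. Take $\lambda=\eta/M^2$. □

### 1.2. Notation and definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\operatorname{col}(\cdot)$ for a stack of vectors. A mapping $F:\Omega\subseteq\mathbb R^n\to\mathbb R^n$ is $\kappa$-Lipschitz if $\|F(x)-F(y)\|\le\kappa\|x-y\|$ on $\Omega$. It is $\mu$-strongly monotone, with $\mu>0$, if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\Omega$. By the Cauchy–Schwarz inequality, the latter property implies

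$$\mu\|x-y\|\le\|F(x)-F(y)\|\quad\text{for all }x,y\in\Omega. \tag{1}$$

## 2. Problem formulation

We recall the game studied by Fabiani and Franci (2026a), and then isolate the assumptions that our proof uses.

### 2.1. The stochastic game

Each agent $i\in\mathcal I=\{1,\dots,N\}$ selects $x_i\in\mathbb R^{n_i}$ to minimize $\mathbb E_{\mathbb P}[f_i(\boldsymbol x,\xi)]$, where $f_i$ is convex and differentiable in $x_i$. The joint strategy $\boldsymbol x=\operatorname{col}((x_i)_{i\in\mathcal I})$ must lie in a convex set $\mathcal X\subseteq\mathbb R^n$, and the distribution $\mathbb P$ of $\xi\in\Xi$ is unknown. The constraints are enforced by adding a log-barrier $\phi$ to each cost, with $\phi=0$ in an unconstrained game. This gives the pseudogradient

$$\mathbb B(\boldsymbol x)=\operatorname{col}\big((\mathbb E_{\mathbb P}[\nabla_{x_i}f_i(\boldsymbol x,\xi)])_{i\in\mathcal I}\big)+\nabla\phi(\boldsymbol x).$$

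Following Fabiani and Franci (2026a, Remark 1 and §2.2), we call a zero $\boldsymbol x^\star$ of $\mathbb B$ an SGNE, and we set

$$\mathrm{SGNE}_\varepsilon:=\{\boldsymbol x\in\mathcal X:\|\mathbb B(\boldsymbol x)\|\le\varepsilon\}.$$

### 2.2. The finite-sample setting

The mapping $\mathbb B$ is accessed through a Borel oracle $O:\Omega\times\Xi\to\mathbb R^n$, where $\Omega\subseteq\mathcal X$.

**Standing Assumption 1.** *There are known constants $\mu,\kappa,M>0$ such that:*

*(i) $\mathbb E_{\mathbb P}[O(\boldsymbol x,\xi)]=\mathbb B(\boldsymbol x)$ on $\Omega$, and $\mathbb B(\boldsymbol x^\star)=0$ for some $\boldsymbol x^\star\in\Omega$;*

*(ii) $O(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz for every $\xi\in\Xi$;*

*(iii) $\|O(\boldsymbol x^\star,\xi)\|\le M$ for every $\xi\in\Xi$.*

All three conditions are imposed in Fabiani and Franci (2026a, Standing Assumption 3 and §2.2), with $\Omega=\operatorname{int}(\mathcal X)$. There, the bound in (iii) is required on the whole of $\Omega$.

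Given a dataset $\mathcal D_s=\{\xi^{(r)}\}_{r=1}^s$ of independent, identically distributed (iid) samples from $\mathbb P$, define

$$\hat B_s(\boldsymbol x):=\frac1s\sum_{r=1}^sO(\boldsymbol x,\xi^{(r)}).$$

The properties in (ii) are preserved by averaging, so both $\mathbb B$ and $\hat B_s$ have them. In particular, $\boldsymbol x^\star$ is the only zero of $\mathbb B$ in $\Omega$.

## 3. SGNE seeking through concentration at the equilibrium

We first describe the algorithm and the statement to be proved, and then derive the certificate.

### 3.1. The data-driven extragradient method

Algorithm 1 is the method of Korpelevich (1976) applied to $\hat B_s$, with each agent updating its own block of coordinates.

> **Algorithm 1: Data-driven EG.**
>
> **Initialization:** $\boldsymbol x^0\in\Omega$ and $\gamma>0$.
>
> **Iteration** $k=0,\dots,K$**:**
> $$\boldsymbol y^k=\boldsymbol x^k-\gamma\hat B_s(\boldsymbol x^k),\qquad \boldsymbol x^{k+1}=\boldsymbol x^k-\gamma\hat B_s(\boldsymbol y^k).$$

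Statements about Algorithm 1 concern well-defined runs, that is, runs whose iterates lie in the domain $\Omega$ of the oracle. The same convention is implicit in Fabiani and Franci (2026a), where the oracle and its properties are used at every iterate, including $\boldsymbol x^{K+1}$.

Theorem 1 of that paper asserts that $\boldsymbol x^{K+1}\in\mathrm{SGNE}_\varepsilon$ with probability at least $1-\delta$, for some $\varepsilon$ computable from the data, provided that $\gamma\in(0,2\mu/\kappa^2)$ and

$$\tau(\gamma):=(1+\gamma\kappa)\rho+\gamma\kappa<1,\qquad \rho:=\sqrt{1-2\gamma\mu+\gamma^2\kappa^2}. \tag{2}$$

No step-size satisfies (2), as shown in Appendix A. We make no use of this fact, and prove the conclusion for every $\gamma>0$.

### 3.2. A computable certificate for ε-SGNE

**Theorem 1.** *Let $s\ge1$, $\delta\in(0,1)$ and $\eta:=M\sqrt{2\ln(2/\delta)/s}$. With probability at least $1-\delta$ over $\mathcal D_s$, all $\boldsymbol x\in\Omega$ simultaneously satisfy*

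$$\|\mathbb B(\boldsymbol x)\|\le\kappa\|\boldsymbol x-\boldsymbol x^\star\|\le\varepsilon(\boldsymbol x):=\frac\kappa\mu\big(\|\hat B_s(\boldsymbol x)\|+\eta\big). \tag{3}$$

*In particular, on this event the output of Algorithm 1 satisfies $\boldsymbol x^{K+1}\in\mathrm{SGNE}_\varepsilon$ with $\varepsilon=\varepsilon(\boldsymbol x^{K+1})$, for any $\boldsymbol x^0$, $\gamma$ and $K$.*

**Proof.** Since $\boldsymbol x^\star$ does not depend on the data, the vectors $O(\boldsymbol x^\star,\xi^{(r)})$ are independent. They have mean $\mathbb B(\boldsymbol x^\star)=0$ and norm at most $M$. By Lemma 1, the event

$$\mathcal E:=\{\|\hat B_s(\boldsymbol x^\star)\|\le\eta\}$$

has probability at least $1-\delta$. On $\mathcal E$, inequality (1) applied to $\hat B_s$ gives, for every $\boldsymbol x\in\Omega$,

$$\mu\|\boldsymbol x-\boldsymbol x^\star\|\le\|\hat B_s(\boldsymbol x)-\hat B_s(\boldsymbol x^\star)\|\le\|\hat B_s(\boldsymbol x)\|+\eta. \tag{4}$$

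Finally, $\|\mathbb B(\boldsymbol x)\|=\|\mathbb B(\boldsymbol x)-\mathbb B(\boldsymbol x^\star)\|\le\kappa\|\boldsymbol x-\boldsymbol x^\star\|$. □

This completes the proof of the main theorem. Computing $\varepsilon$ takes one evaluation of $\hat B_s$ and requires neither $\mathbb P$ nor $\boldsymbol x^\star$. The certificate controls both the residual and the distance to the SGNE. Because (3) holds at all points at once, the step-size and the stopping time may be chosen after seeing the data.

**Remark 1.** The gradient of a log-barrier is not Lipschitz up to the boundary of $\mathcal X$, but (4) uses no Lipschitz property. Suppose that only $O(\cdot,\xi)-\nabla\phi$ is $\kappa$-Lipschitz, with the other assumptions unchanged. The barrier cancels in $\hat B_s-\mathbb B$, which is therefore $2\kappa$-Lipschitz. On $\mathcal E$ we then have

$$\|\mathbb B(\boldsymbol x)\|\le\|\hat B_s(\boldsymbol x)\|+\eta+2\kappa\|\boldsymbol x-\boldsymbol x^\star\|\le(1+2\kappa/\mu)\big(\|\hat B_s(\boldsymbol x)\|+\eta\big).$$

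Like the original certificate, (3) is evaluated after the run. As a complement, the same event yields a radius that is known in advance and vanishes as $s,K\to\infty$. The argument is the standard EG estimate (Korpelevich, 1976; Tseng, 1995), with noise measured only at the solution, as in Mishchenko et al. (2020).

**Corollary 1.** *Let $\gamma\in(0,1/\kappa)$, $\|\mathbb B(\boldsymbol x^0)\|\le M$ and $c:=\frac12\min\{\gamma\mu,\,1-\gamma^2\kappa^2\}$. With probability at least $1-\delta$, for all $K$, we have $\boldsymbol x^{K+1}\in\mathrm{SGNE}_{\bar\varepsilon}$ with*

$$\bar\varepsilon:=\frac{\kappa M}{\mu}\sqrt{(1-c)^{K+1}+\frac{2\gamma\mu}{c}\,\frac{\ln(2/\delta)}{s}}.$$

**Proof.** Work on $\mathcal E$, and put $d_k=\|\boldsymbol x^k-\boldsymbol x^\star\|$, $p=\|\boldsymbol y^k-\boldsymbol x^\star\|$ and $q=\|\boldsymbol x^k-\boldsymbol y^k\|$. Expanding the squares gives

$$d_{k+1}^2=d_k^2-q^2+\|\boldsymbol x^{k+1}-\boldsymbol y^k\|^2-2\gamma\langle\hat B_s(\boldsymbol y^k),\boldsymbol y^k-\boldsymbol x^\star\rangle .$$

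Lipschitz continuity gives $\|\boldsymbol x^{k+1}-\boldsymbol y^k\|\le\gamma\kappa q$. By strong monotonicity, the inner product is at least $\mu p^2-\eta p\ge\frac12(\mu p^2-\eta^2/\mu)$. Since $d_k^2\le2(p^2+q^2)$,

$$d_{k+1}^2\le d_k^2-\gamma\mu p^2-(1-\gamma^2\kappa^2)q^2+\frac{\gamma\eta^2}{\mu}\le(1-c)d_k^2+\frac{\gamma\eta^2}{\mu}.$$

Hence $d_{K+1}^2\le(1-c)^{K+1}d_0^2+\gamma\eta^2/(\mu c)$. To conclude, use $d_0\le M/\mu$, which follows from (1), and $\|\mathbb B(\boldsymbol x^{K+1})\|\le\kappa d_{K+1}$. □

## 4. Illustrative example

Consider an unconstrained game with scalar strategies and costs $f_i=\frac12x_i^2-\xi_ix_i$, where $\|\xi-\mathbb E_{\mathbb P}[\xi]\|\le M$. Then $O(\boldsymbol x,\xi)=\boldsymbol x-\xi$, $\mu=\kappa=1$ and $\boldsymbol x^\star=\mathbb E_{\mathbb P}[\xi]$. Let $\bar\xi$ be the sample mean. For $\gamma=1/2$, Algorithm 1 and Theorem 1 give

$$\boldsymbol x^{K+1}=\bar\xi+(3/4)^{K+1}(\boldsymbol x^0-\bar\xi),\qquad \varepsilon=(3/4)^{K+1}\|\boldsymbol x^0-\bar\xi\|+\eta .$$

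As $K\to\infty$, the certificate tends to $\eta$ and the true residual tends to $\|\bar\xi-\boldsymbol x^\star\|$. Suppose that $\xi=\boldsymbol x^\star\pm Mv$ with equal probabilities, for a unit vector $v$. By the central limit theorem, this residual has order $M/\sqrt s$. The dependence of (3) on $s$ therefore cannot be improved in general.

## 5. Conclusion

For strongly monotone games, a finite-sample equilibrium certificate follows from one concentration bound at the true equilibrium and one use of strong monotonicity. The argument covers the data-driven EG method and any other procedure that returns a point of $\Omega$. It relies on strong monotonicity of the empirical mapping, so it does not replace the analyses of Fabiani and Franci (2026b) and Martin et al. (2026) for merely cocoercive operators.

## Appendix A. On the original step-size condition and radius

Theorem 1 departs from Fabiani and Franci (2026a) by dropping (2) and by using a different expression for $\varepsilon$. We show here that both changes are needed. Nothing in this appendix is used in the proofs above.

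*The step-size condition.* If a mapping on a set with at least two points is $\mu$-strongly monotone and $\kappa$-Lipschitz, then $\mu\le\kappa$ by (1). Thus $\rho\ge|1-\gamma\kappa|$, and

$$\tau(\gamma)\ge\rho+\gamma\kappa\ge1\quad\text{for every }\gamma>0.$$

The numerical study of (2) in that paper samples $\mu$ and $\kappa$ independently, without imposing $\mu\le\kappa$.

*The radius.* The original proof proposes

$$\varepsilon_0=\frac1s\sum_{r=1}^s\|\boldsymbol x^{K+1}-\gamma O(\boldsymbol x^{K+1},\xi^{(r)})\|+\beta+(s\beta+M)\sqrt{2\ln(1/\delta)/s},$$

with a stability constant $\beta$ proportional to $1/s$. This is derived as a bound on $\|\boldsymbol x-\gamma\mathbb B(\boldsymbol x)\|$ at $\boldsymbol x=\boldsymbol x^{K+1}$. That quantity equals $\|\boldsymbol x^\star\|$ at the equilibrium, and it differs from the residual that defines $\mathrm{SGNE}_\varepsilon$.

Once (2) is dropped, no choice of $\beta$ proportional to $1/s$ makes $\varepsilon_0$ valid. In Section 4, take $\xi\equiv0$ and let $\Omega$ be the open unit ball, on which the oracle is bounded by $M=1$. For $\boldsymbol x^0\in\Omega\setminus\{0\}$, all iterates lie in $\Omega\setminus\{0\}$ and do not depend on $s$. For fixed $K$ and $\delta$,

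$$\lim_{s\to\infty}\varepsilon_0=\tfrac12\|\boldsymbol x^{K+1}\|<\|\boldsymbol x^{K+1}\|=\|\mathbb B(\boldsymbol x^{K+1})\|.$$

Hence, for all large $s$, $\boldsymbol x^{K+1}\notin\mathrm{SGNE}_{\varepsilon_0}$ with probability one.
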